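# Exact Unit Commitment with Large Electric Vehicle Fleets using Sampling and Ring Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex Unit Commitment (UC) problem with Electric Vehicles (EVs) asks for a cheapest joint schedule of power plants and $N$ vehicles over $T$ time steps. Arvis, Beaude, Gast, Gaubert and Gaujal solved it exactly in time $N\log N$ multiplied by a polynomial in the size of the production model. We make the contributions of the fleet and of the plants additive. If the vehicle data are integers bounded by a polynomial in $N$, our algorithm spends $O(T^2\log T)$ expected operations per vehicle, plus a polynomial independent of $N$. The plants may obey arbitrary linear constraints. The output is always optimal and includes a schedule for every vehicle. The method samples the fleet at a few scales and uses dual multipliers to discover which aggregate constraints must be known more accurately.

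## I. INTRODUCTION

### A. Context

A national power system model may contain a few dozen aggregated plants and millions of controllable vehicles. The charging profiles available to such a fleet form a Minkowski sum of $N$ polytopes. This sum is a generalized polymatroid [1], [2], described by $2^{T+1}$ inequalities. Computing the right-hand side of just one of them requires a visit to every vehicle.

Arvis et al. [1, Sec. IV-A] proved that the convex UC problem can be solved with $O(d^3\log(dBN))$ separation queries. Here $d$ counts the production and aggregate charging variables, and $B$ bounds the integer coefficients. Each query is a submodular function minimization over the whole fleet. With $r$ production constraints, the resulting number of arithmetic operations is
$$N\log N\cdot\operatorname{poly}(T,d,r,\log B).$$
The extended version of [1] retains the $N\log N$ bound. In this approach, every additional plant increases the work done on every vehicle.

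### B. Contribution

We show that the work per vehicle need not depend on the plants. Let $U\le B$ bound the vehicle data alone. Theorem 1 solves the same problem exactly in an expected number of operations
$$O\!\left(NT^2\log T\,\Big(1+\frac{\log U}{\log N}\Big)\right)+\operatorname{poly}(d,r,\log B). \tag{1}$$
For $U\le N^{O(1)}$, the first term is $O(NT^2\log T)$, while the fleet data consist of $4NT$ numbers. In that regime, the $O(d^3\log(dBN))$ submodular *minimizations* of [1] are replaced by a total of $O(T^2)$ *evaluations* over the whole fleet. This evaluation bound holds for any sum of bounded integral generalized polymatroids (Theorem 2).

The bound (1) includes the recovery of individual schedules. It also covers the computation of all prices under which the fleet's schedule is optimal. For this last task, lowering the exponent $2$ of $T$ would give a subcubic algorithm for Boolean matrix multiplication (Proposition 2).

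Unlike the algorithm of [1], ours is randomized, although only its running time is uncertain. The additive polynomial has a high degree, and we make no claim about practical speed.

### C. Related work

The bound of [1] rests on the oracle algorithm of Dadush, Végh and Zambelli [3]. Another route is to dualize the balance equations and apply a cutting-plane method [4]. This takes $O(T^2\log(T/\varepsilon))$ evaluations per vehicle at relative accuracy $\varepsilon$, and the usual rounding to an exact solution requires $\log(1/\varepsilon)$ of order at least $d\log(dB)$. Jiang's algorithm [5] replaces the accuracy by the bit size of a minimizer. This addresses the factor $\log N$, but the bit size of optimal prices depends on the plants and still multiplies $N$.

Cslovjecsek et al. [6] solve block-structured linear programs in time nearly linear in the number of blocks and exponential in the number of linking constraints, here $T$. The recent strongly polynomial algorithms for linear programming (see [7] and its references) take a large power of $NT$ on the explicit formulation. If the plants can also be modeled by a network, minimum-cost flow algorithms [8] apply and have a better dependence on $T$, but they do not handle general production constraints.

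The closest precedent for an additive bound is Clarkson's algorithm [9] for linear programs with many constraints and few variables. It exploits the fact that a few constraints determine the optimum. A few vehicles do not determine ours, since each vehicle contributes to every right-hand side.

We borrow several tools. Reading a nearly tight constraint off a large dual multiplier goes back to Tardos [10]. Growing ring families serve as a measure of progress in the work of Goemans, Gupta and Jaillet [11]. Importance sampling of submodular sums was developed by Rafiey and Yoshida [12] and by Kenneth and Krauthgamer [13]. The comparison with directed cuts in (7) appears in [13], and Axiotis et al. [14] use such a comparison for iterative refinement. The new ingredient is a nested sequence of ring families, one per scale. These families only grow, so the sampling weights can be maintained through the entire optimization with $O(T^2)$ evaluations per scale.

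### D. Organisation of the paper

Section II states the problem. Section III develops the tools on submodular functions. Section IV proves the main theorem. Section V discusses the dependence on the horizon, and Section VI concludes.

## II. THE CONVEX UC PROBLEM WITH AN EV FLEET

### A. Modeling plants and vehicles

Let $T,N\ge2$. For $p\in\mathbb R^T$, write $s_t=p_1+\dots+p_t$ and $s_0=0$. Vehicle $n$ has the constraint set
$$\mathcal P^n=\{p\in\mathbb R^T:\ \underline p^n_t\le p_t\le\overline p^n_t,\ \ \underline s^n_t\le s_t\le\overline s^n_t\ \text{ for all }t\}. \tag{2}$$
We assume that it is nonempty, which can be checked in $O(T)$ operations by propagating the interval of reachable values of $s_t$.

Plant $m\in\mathcal M$ has the constraint set $\mathcal K^m=\{z\in\mathbb R^T:F^mz\le b^m\}$. Given a residual demand $D$, the convex UC problem of [1] is
$$\min\ \sum_m c^m\cdot z^m\quad\text{s.t.}\quad \sum_m z^m=D+p,\quad z^m\in\mathcal K^m,\quad p\in\mathcal P:=\sum_n\mathcal P^n. \tag{UC}$$

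### B. Measuring complexity

All data are integers. Set $d=(|\mathcal M|+1)T$, and let $r$ be the total number of rows of the matrices $F^m$. The integer $U\ge1$ bounds the absolute values of the data in (2). The integer $B\ge\max(U,2)$ bounds those of $F^m$, $b^m$ and $D$.

We count arithmetic operations, comparisons and roundings on rationals of polynomial bit size. Drawing a uniform integer from a given range counts as one operation.

## III. BASE POLYTOPES, SAMPLING AND RING FAMILIES

Put $q=T+1$ and $V=\{1,\dots,q\}$. For $x\in\mathbb R^V$ and $A\subseteq V$, write $x(A)=\sum_{i\in A}x_i$.

### A. Basics of base polytopes

A function $h:2^V\to\mathbb R$ is *submodular* if $h(A)+h(A')\ge h(A\cup A')+h(A\cap A')$ for all $A,A'$. A *ring family* is a family of subsets that contains $\emptyset$ and $V$ and is closed under union and intersection. If $h$ is submodular and nonnegative on a ring family, then on that family
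$$\max\{h(A\cup A'),\,h(A\cap A')\}\le h(A)+h(A'). \tag{3}$$

For submodular $h$ with $h(\emptyset)=h(V)=0$, the *base polytope* is
$$\mathcal B(h)=\{x\in\mathbb R^V:\ x(V)=0,\ \ x(A)\le h(A)\text{ for all }A\}.$$
The *greedy vector* $v_\omega(h)$ of an ordering $\omega$ of $V$ is the vector that agrees with $h$ on every initial segment of $\omega$. It is linear in $h$. We use the following standard facts, in which $h$ is accessed by evaluations.

- **(F1)** The vertices of $\mathcal B(h)$ are the greedy vectors, $h(A)=\max_{x\in\mathcal B(h)}x(A)$, and $\mathcal B(h+h')=\mathcal B(h)+\mathcal B(h')$ [15].
- **(F2)** A submodular function can be minimized in polynomial time over any family defined by conditions of the forms $i\in A$, $k\notin A$, and $i\in A\Rightarrow k\in A$ [16, Ch. 10].
- **(F3)** Given a rational vector, an $\ell_1$-nearest point of $\mathcal B(h)$ can be found in polynomial time and written as a convex combination of at most $q$ vertices [16, Thms. 6.4.9 and 6.5.11]. An ordering for each vertex is obtained from a maximal chain of its tight sets, using (F2).

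Let $\operatorname{ext}(p)=(p,-s_T)\in\mathbb R^V$. A nonempty set of the form (2) is a generalized polymatroid [1], [2]. Equivalently, $\operatorname{ext}(\mathcal P^n)=\mathcal B(f^n)$ for a submodular *border function* $f^n$. Thus $\operatorname{ext}(\mathcal P)=\mathcal B(f)$, where $f=\sum_nf^n$. Every point of $\mathcal B(f^n)$ has $\ell_1$-norm at most $qU$.

The extended version of [1] evaluates $f^n$ in $O(T)$ operations. We also need fast updates.

**Lemma 1.** *The function $f^n$ is integer-valued. One can compute $f^n(A)$ in $O(q)$ operations, and update it in $O(\log q)$ operations when an element enters or leaves $A$. In particular, a greedy vector costs $O(q\log q)$ operations.*

*Proof.* Let $\chi$ be the indicator vector of $A$. Put $\phi_t(\zeta)=\max(\zeta\underline p^n_t,\zeta\overline p^n_t)$ and $\psi_t(\zeta)=\max(\zeta\underline s^n_t,\zeta\overline s^n_t)$. Dualizing the equations $s_t-s_{t-1}=p_t$ gives
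$$f^n(A)=\min_{\pi\in\mathbb R^V,\ \pi_q=\chi_q}E(\chi,\pi),\qquad E(\chi,\pi)=\sum_{t=1}^T\big[\phi_t(\chi_t-\pi_t)+\psi_t(\pi_t-\pi_{t+1})\big].$$
Positive homogeneity of $\phi_t$ and $\psi_t$ yields
$$E(\chi,\pi)=\int_{\mathbb R}E(\mathbf 1_{\chi>\xi},\mathbf 1_{\pi>\xi})\,d\xi .$$
For $\xi\notin[0,1)$, the integrand is at least $f^n(\emptyset)=f^n(V)=0$. For $\xi\in[0,1)$, its first argument is $\chi$. Hence the minimum is attained at some $\pi\in\{0,1\}^V$, and it is an integer.

Define $H_t[\alpha,\beta]=\phi_t(\chi_t-\alpha)+\psi_t(\alpha-\beta)$ for $\alpha,\beta\in\{0,1\}$. Then $f^n(A)$ is the least entry in column $\chi_q$ of the $(\min,+)$ product $H_1\cdots H_T$. Store partial products in a balanced binary tree. A change of $\chi_t$ affects at most one leaf and its ancestors. ∎

### B. Sampling the fleet

The next lemma is standard importance sampling, with integer multipliers to keep the bit sizes small.

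**Lemma 2.** *Suppose that $0\le\rho^n\le w_n$ on a family $\mathcal L\subseteq2^V$ for $n=1,\dots,N$. Let $W\ge\sum_nw_n$, $0<\delta\le W$ and $\ell\ge1$. From these numbers alone, one can draw integers $0\le\mu_n\le\max(1,W)$ in $O(N)$ operations, with the following properties.*

1. *The expected number of nonzero $\mu_n$ is at most $6\ell(W/\delta)^2$.*
2. *With probability at least $1-2^{q+1}e^{-\ell}$, we have $|\sum_n(\mu_n-1)\rho^n(A)|\le\delta$ for all $A\in\mathcal L$.*

We call the sample *accurate* when the inequalities in item 2 hold.

*Proof.* Put $\Delta=\delta^2/(3\ell W)$. If $w_n=0$, set $\mu_n=0$. Otherwise let $m_n=\max(1,\lfloor\Delta/w_n\rfloor)$, and independently set $\mu_n=m_n$ with probability $1/m_n$ and $\mu_n=0$ otherwise. Since $1/m_n\le2w_n/\Delta$, item 1 follows.

Fix $A\in\mathcal L$. The variable $\mu_n\rho^n(A)$ has mean $\rho^n(A)$. Unless it is constant, it lies in $[0,\Delta]$ and has variance at most $\Delta w_n$. By Bernstein's inequality, a deviation larger than $\delta$ has probability at most
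$$2\exp\!\Big(-\frac{\delta^2}{2\Delta W+2\Delta\delta/3}\Big)\le2e^{-\ell}.$$
A union bound over $A$ gives item 2. ∎

### C. Ring families of nearly tight sets

Sampling is precise when the weights have a small sum. We can arrange this on the ring family generated by nearly tight sets, after subtracting a linear part from each $f^n$.

**Definition 1.** A *record* consists of sets $R_i\subseteq V$ for $i\in V$ and an ordered partition of $V$ into *blocks*. Initially, every $R_i$ equals $V$ and there is one block. To *insert* a set $G$, called a *generator*, we do the following:

- replace $R_i$ by $R_i\cap G$ for every $i\in G$;
- replace each block $X$ by the consecutive blocks $X\cap G$ and $X\setminus G$, omitting empty ones.

A *prefix* is the union of an initial sequence of blocks. Let $a^n\in\mathbb Z^V$ be the vector, supported on the least elements of the blocks, that agrees with $f^n$ on all prefixes. The *family*, *residuals* and *weights* of the record are
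$$\mathcal L=\{A: R_i\subseteq A\text{ for all }i\in A\},\qquad \rho^n=f^n-a^n,\qquad w_n=\sum_{i\in V}\rho^n(R_i).$$
We also write $a=\sum_na^n$.

**Lemma 3.** *A record has the following properties.*

1. *$\mathcal L$ is the smallest ring family containing the generators. Any sequence of insertions of sets outside the current family has length at most $q^2$.*
2. *We have $0\le\rho^n\le w_n$ on $\mathcal L$.*
3. *If $\theta\ge0$ and some $x\in\mathcal B(f)$ satisfies $f(G)-x(G)\le\theta$ for all generators $G$, then $\sum_nw_n\le2q^4\theta$.*
4. *Over a sequence as in item 1, maintaining $a$ and all $a^n,w_n$ takes $O(q^2)$ evaluations of each $f^n$ and $O(Nq^2)+\operatorname{poly}(q)$ other operations. For EVs, these evaluations cost $O(Nq^2\log q)$ operations in total.*

*Proof.* 1. The family $\mathcal L$ is a ring family and contains the generators. The set $R_i$ is the intersection of the generators containing $i$, and every $A\in\mathcal L$ equals $\bigcup_{i\in A}R_i$. This proves minimality. If $G\notin\mathcal L$, then $R_i\not\subseteq G$ for some $i\in G$, so inserting $G$ decreases $\sum_i|R_i|$.

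2. Every generator, and hence every member of $\mathcal L$, is a union of blocks. On such unions, $a^n$ agrees with the greedy vector of any ordering that refines the partition. Thus $\rho^n\ge0$ on $\mathcal L$. Applying (3) to $A=\bigcup_{i\in A}R_i$ gives $\rho^n(A)\le w_n$.

3. The slack $\sigma=f-x$ is nonnegative and submodular, and it vanishes at $\emptyset$ and $V$. Each $R_i$ is an intersection of at most $q$ generators, one for each excluded element. By (3), $\sigma(R_i)\le q\theta$ and $\sigma\le q^2\theta$ on $\mathcal L$.

All prefixes belong to $\mathcal L$, because a new prefix has the form $C\cup(C'\cap G)$ for consecutive old prefixes $C\subset C'$. For a block $X=C'\setminus C$ between consecutive prefixes, we therefore have
$$x(X)-a(X)=\sigma(C)-\sigma(C')\le q^2\theta .$$
As $R_i$ is a union of at most $q$ blocks,
$$\sum_n\rho^n(R_i)=\sigma(R_i)+x(R_i)-a(R_i)\le 2q^3\theta .$$
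Summing over $i$ proves the claim.

4. Store $f^n(R_i)$ and $a^n(R_i)$ for all $n,i$. There are at most $q^2$ deletions of an element from a set $R_i$. Each costs one evaluation and $O(1)$ other operations per vehicle. There are at most $q-1$ block splits. Each needs one evaluation at the new prefix and changes at most two entries of $a^n$, so it costs $O(q)$ other operations per vehicle. For EVs, keep one tree from Lemma 1 for each pair $(n,i)$. ∎

## IV. SOLVING THE UC PROBLEM IN ADDITIVE TIME

### A. Complexity of the convex UC problem

**Theorem 1.** *There is a randomized algorithm that decides whether (UC) is infeasible or unbounded, and otherwise returns an optimal solution $(z,p)$ together with profiles $p^n\in\mathcal P^n$ summing to $p$. Its answer is always correct. Its expected number of arithmetic operations is*
$$O\!\left(NT^2\log T\,\Big(1+\frac{\log U}{\log N}\Big)\right)+\operatorname{poly}(d,r,\log B).$$

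As in [1], the bit size of the costs does not enter the bound. We first compute the aggregate profile and then the individual schedules. Both stages use the parameters
$$K=\lceil N^{1/4}\rceil,\qquad J=\lceil\log_K(2qNU)\rceil,\qquad \ell=q+1+\lceil\log_2(4Jq^2)\rceil .$$
Together they draw at most $2Jq^2$ samples by Lemma 2. Conditionally on the past, each sample is inaccurate with probability at most $1/(4Jq^2)$. So all samples are accurate with probability at least $1/2$.

### B. Computing the aggregate profile

In this subsection, the $f^n$ may be arbitrary integer-valued submodular functions with $f^n(\emptyset)=f^n(V)=0$ and $\|x\|_1\le qU$ on $\mathcal B(f^n)$. Consider the problem
$$\min\{c\cdot u:\ u=(z,x)\in Z,\ \ x\in\mathcal B(f)\}, \tag{4}$$
where $Z\subseteq\mathbb R^\nu$ is an explicitly given rational polyhedron whose constraints include $x(V)=0$. Let $\Lambda\ge\nu$ be the encoding length of $(Z,c)$. The symbol $\Pi$ stands for a quantity bounded by a polynomial in $\Lambda$ and $\log(NU)$, and may change between occurrences.

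**Theorem 2.** *Suppose that (4) has an optimal solution. Algorithm 1 below evaluates each $f^n$ on $O(q^2J)$ sets common to all $n$. In expectation, it makes $\sqrt N\,\Pi$ further evaluations of individual summands and $O(Nq^2J)+\sqrt N\,\Pi$ other operations. Moreover:*

1. *any point it returns lies in $Z$ and costs at most the optimal value of (4);*
2. *if all samples are accurate, it returns an optimal solution of (4).*

The algorithm keeps one record for each level $j=0,\dots,J$, with families
$$\mathcal L_0\subseteq\mathcal L_1\subseteq\dots\subseteq\mathcal L_J=2^V.$$
The generators at level $j$ will have slack at most $K^j$ at the optimum. Set
$$W_j=2q^4K^j,\qquad \delta_0=0,\qquad \delta_j=\frac{K^{j-1}}{\nu+1}\quad(j\ge1).$$

To *refresh* level $j$, abort if its weights sum to more than $W_j$. Otherwise, use its record to define
$$g_0=a+\sum_{n:\,w_n>0}\rho^n,\qquad\text{or}\qquad g_j=a+\sum_n\mu_n\rho^n-\frac{\delta_j}2\quad(j\ge1).$$
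Here $\mu$ is a new sample from Lemma 2 with $W=W_j$ and $\delta=\delta_j/2$, which applies by Lemma 3(2).

Each $g_j$ is submodular, and its values have bit size $\Pi$. We always have $g_0=f$ on $\mathcal L_0$. If the sample is accurate, then
$$f-\delta_j\le g_j\le f\quad\text{on }\mathcal L_j. \tag{5}$$
Since the weights are nonnegative integers, $g_0$ involves at most $2q^4$ summands. For $j\ge1$, the expected number of summands in $g_j$ is $O(\ell q^8\nu^2K^2)=\sqrt N\,\Pi$.

The *level* $j(A)$ of a set $A$ is the least $j$ with $A\in\mathcal L_j$. Write $g(A)=g_{j(A)}(A)$ and $\delta(A)=\delta_{j(A)}$. The *master problem* is
$$\min\{c\cdot u:\ u=(z,x)\in Z,\ \ x(A)\le g(A)\text{ for all }A\subseteq V\}. \tag{6}$$

**Lemma 4.** *With $\Pi$ operations and evaluations of the functions $g_j$, one can find multipliers $y_A\ge0$, at most $\nu+1$ of them nonzero, with one of the following outcomes:*

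- *(a) an optimal solution $\bar u$ of (6) is found, and $c\cdot u+\sum_Ay_A(x(A)-g(A))\ge c\cdot\bar u$ for all $u\in Z$;*
- *(b) $\sum_Ay_A(x(A)-g(A))>0$ for all $u\in Z$.*

*Proof.* The constraints of level $0$ are separated by minimizing $g_0-x$ over $\mathcal L_0$. For $j\ge1$, a set $A\in\mathcal L_j$ has level $j$ exactly when $i\in A$ and $k\notin A$ for some pair $(i,k)$ with $k\in R_i$ in record $j-1$. For each such pair, minimize $g_j-x$ over $\{A\in\mathcal L_j:i\in A,\ k\notin A\}$ using (F2). This gives a separation oracle, so the ellipsoid method solves (6) or detects its infeasibility [16, Thm. 6.4.9]. The problem cannot be unbounded, since it has the same objective and constraint matrix as (4).

Consider the explicit program formed by $Z$ and the inequalities returned during this run. All oracle answers are also valid for that program. It therefore has the same optimal value, or is infeasible too. A basic optimal dual solution gives (a), and a basic Farkas certificate gives (b). Each has at most $\nu+1$ nonzero entries. ∎

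> **Algorithm 1: Optimization by refinement of nearly tight sets**
>
> 1. Create records $0,\dots,J$. Insert singletons into record $J$ until $\mathcal L_J=2^V$. Refresh every level.
> 2. Apply Lemma 4 to the master problem.
> 3. If $y_A\delta(A)=0$ for all $A$, return $\bar u$.
> 4. Otherwise choose $G$ maximizing $y_G\delta(G)$, and let $j=j(G)$. Insert $G$ into record $j-1$, refresh that level, and go to step 2.

*Proof of Theorem 2.* In step 4, we have $j\ge1$ and $G\in\mathcal L_j\setminus\mathcal L_{j-1}$. By Lemma 3(1), the families stay nested and step 4 is executed at most $Jq^2$ times. A refresh takes $O(N)$ operations. Lemmas 3(4) and 4, with the bounds on the number of summands in $g_j$, give the stated complexity. At most $J+Jq^2$ samples are drawn.

Fix an optimal solution $u^\star=(z^\star,x^\star)$ of (4), and let $\sigma=f-x^\star\ge0$.

Suppose that the test in step 3 succeeds. Every set with $y_A>0$ then has level $0$, so $x^\star(A)\le f(A)=g(A)$. Taking $u=u^\star$ in Lemma 4 excludes outcome (b), and outcome (a) gives $c\cdot\bar u\le c\cdot u^\star$. This proves item 1, whatever the samples.

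Now suppose that all samples are accurate. We prove by induction that
$$\sigma(G)\le K^j\quad\text{for every generator }G\text{ of record }j .$$
This holds initially because $\sigma\le2qNU\le K^J$.

Consider an execution of step 4. By (5), $g\le f$. In outcome (a), the point $\bar u$ is thus feasible for (4), and $c\cdot\bar u\ge c\cdot u^\star$. In both outcomes, it follows that $\sum_Ay_A(x^\star(A)-g(A))\ge0$. Using (5) again and the choice of $G$, we get
$$y_G\sigma(G)\le\sum_Ay_A\sigma(A)\le\sum_Ay_A\big(f(A)-g(A)\big)\le\sum_Ay_A\delta(A)\le(\nu+1)\,y_G\,\delta_j .$$
Since $y_G>0$, this gives $\sigma(G)\le K^{j-1}$ and completes the induction.

By Lemma 3(3), the weights at level $j$ always sum to at most $W_j$, so the algorithm never aborts. The point it returns is feasible for (4), and is optimal by item 1. ∎

### C. Recovering individual schedules

We return to EVs. Disaggregating the output of Algorithm 1 will also certify that it is feasible.

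**Proposition 1.** *Let $\bar x\in\mathbb Q^V$ have bit size $\Pi$. In $O(Nq^2J\log q)+\sqrt N\,\Pi$ expected operations, and with at most $J$ samples, one can either find $x^n\in\mathcal B(f^n)$ summing to $\bar x$ or report failure. Failure does not occur if $\bar x\in\mathcal B(f)$ and the samples are accurate.*

The proof repeatedly corrects an approximate disaggregation. The following lemma limits the correction asked of each vehicle.

**Lemma 5.** *Let $p^n\in\mathcal P^n$ be integral, let $x^n=\operatorname{ext}(p^n)$ and $e=\bar x-\sum_nx^n$, and let $\theta\ge\|e\|_1$ be an integer. In $O(Nq^2)$ operations, one can find integers $\tau_n\ge0$ with $\sum_n\tau_n\le q^2\theta$ such that the sets*
$$Q^n=(\mathcal P^n-p^n)\cap[-\tau_n,\tau_n]^T$$
*satisfy $e\in\sum_n\operatorname{ext}(Q^n)$ whenever $\bar x\in\mathcal B(f)$.*

*Proof.* Put $\sigma^n=f^n-x^n$. For $i\ne k$, the *exchange capacity*
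$$\kappa^n_{ik}=\min\{\sigma^n(A):i\in A,\ k\notin A\}$$
is the largest feasible step from $x^n$ in the direction $\mathbf 1_i-\mathbf 1_k$. Such a step changes at most two powers, and it changes $s_t$ exactly for $\min(i,k)\le t<\max(i,k)$. Running minima of the slacks in (2) therefore give all exchange capacities in $O(q^2)$ operations per vehicle.

Let $A_{ik}$ attain the minimum. Every $A\ne\emptyset,V$ equals $\bigcup_{i\in A}\bigcap_{k\notin A}A_{ik}$, so (3) gives
$$\sigma^n(A)\le\sum_{i\in A,\ k\notin A}\kappa^n_{ik}. \tag{7}$$

For each pair $(i,k)$, scan the vehicles to choose integers $0\le\hat\kappa^n_{ik}\le\kappa^n_{ik}$ with
$$\sum_n\hat\kappa^n_{ik}=\min\Big(\theta,\sum_n\kappa^n_{ik}\Big).$$
Set $\tau_n=\sum_{i\ne k}\hat\kappa^n_{ik}$, so that $\sum_n\tau_n\le q^2\theta$. The set $Q^n$ contains $0$ and has the form (2) with integer bounds. Let $h^n$ be its border function.

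Inequality (7) holds at every integral point of $\mathcal B(f^n)$. So, as long as $A$ has positive slack, some unit exchange increases the sum over $A$ by one. Each exchange alters every coordinate by at most one. Hence
$$h^n(A)\ge\min(\sigma^n(A),\tau_n).$$

Assume that $\bar x\in\mathcal B(f)$, so that $e(V)=0$, and fix $A\ne\emptyset,V$. If $\sum_n\hat\kappa^n_{ik}=\theta$ for some $i\in A$ and $k\notin A$, then $h^n(A)\ge\hat\kappa^n_{ik}$ gives $\sum_nh^n(A)\ge\theta\ge e(A)$. Otherwise, $\hat\kappa^n_{ik}=\kappa^n_{ik}$ for all such pairs and all $n$. Then (7) gives $\tau_n\ge\sigma^n(A)$, and
$$\sum_nh^n(A)\ge f(A)-\sum_nx^n(A)\ge e(A).$$
Thus $e\in\mathcal B(\sum_nh^n)$, and (F1) concludes the proof. ∎

*Proof of Proposition 1.* Start with a greedy vector $x^n$ for each vehicle. Throughout, let $e=\bar x-\sum_nx^n$ and $\theta=\max(1,\lceil\|e\|_1\rceil)$. We describe the procedure assuming that $\bar x\in\mathcal B(f)$ and that the samples are accurate. It reports failure if any bound on $\theta$ asserted below is violated. Initially, $\theta\le2qNU\le K^J$. We perform $J$ rounds, each in two parts.

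*Correction.* Apply Lemma 5 and put $h=\sum_nh^n$. Since $0\le h^n\le q\tau_n$, Lemma 2 applies on $2^V$ with $W=q^3\theta$ and $\delta=\theta/(8qK)$. Let $\tilde h=\sum_n\mu_nh^n$, which has $\sqrt N\,\Pi$ summands in expectation. For every ordering $\omega$,
$$\|v_\omega(h)-v_\omega(\tilde h)\|_1\le2q\delta .$$
Since $e\in\mathcal B(h)$, it lies within $2q\delta$ of $\mathcal B(\tilde h)$. By (F3), find a nearest point $\sum_{l\le q}\alpha_lv_{\omega_l}(\tilde h)$. Then $\sum_l\alpha_lv_{\omega_l}(h)$ lies within $4q\delta=\theta/(2K)$ of $e$.

Let $M=8q^4K$. Round $\alpha$ to a probability vector with entries in $\frac1M\mathbb Z$, changing it by at most $2q/M$ in $\ell_1$-norm. As $\|v_\omega(h)\|_1\le2q^3\theta$, this adds an error of at most $\theta/(2K)$. Add $\sum_l\alpha_lv_{\omega_l}(h^n)$ to each $x^n$. The schedules remain feasible, and their sum is now within $\theta/K$ of $\bar x$.

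*Return to integers.* For each vehicle, independently draw $\xi$ uniformly from $\{0,\frac1M,\dots,\frac{M-1}M\}$ and replace every $s_t$ by $\lfloor s_t+\xi\rfloor$. This rounds each $s_t$ and each $p_t$ to its floor or ceiling, without bias. Feasibility is preserved because the bounds in (2) are integers.

Each coordinate of the total rounding error is a sum of $N$ independent centered variables bounded by $1$. The expected $\ell_1$-norm of the error is therefore at most $q\sqrt N$. Repeat the draw until this norm is at most $2q\lceil\sqrt N\rceil$. By Markov's inequality, at most two attempts are needed on average.

With $S=2q\lceil\sqrt N\rceil+1$, a round replaces $\theta$ by at most $\theta/K+S$. By Lemmas 1 and 5, it takes $O(Nq^2\log q)+\sqrt N\,\Pi$ expected operations. Since $K\ge2$, after $J$ rounds we have $\theta\le1+2S$.

Apply Lemma 5 once more. At most $q^2(1+2S)$ vehicles have $\tau_n>0$, and $h^n=0$ for all others. We can thus apply (F3) to $h$ itself in $\sqrt N\,\Pi$ operations. Report failure if $e\notin\mathcal B(h)$, which Lemma 5 excludes under our assumptions. Otherwise, write $e=\sum_l\alpha_lv_{\omega_l}(h)$ and add $\sum_l\alpha_lv_{\omega_l}(h^n)$ to each $x^n$. The resulting schedules are feasible and sum exactly to $\bar x$, whether or not the earlier samples were accurate. ∎

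### D. Proof of Theorem 1

We first shorten the costs. Given $c\in\mathbb Q^d$ and an integer $H$, the algorithm of Frank and Tardos [17] uses $\operatorname{poly}(d,\log H)$ operations to find an integer vector $\tilde c$ of bit size $\operatorname{poly}(d,\log H)$ such that $c\cdot v$ and $\tilde c\cdot v$ have the same sign for all integer $v$ with $\|v\|_1\le H$.

The feasible set of (UC) is described by an integer matrix with entries bounded by $B$. By Cramer's rule, its recession cone and its cones of feasible directions are generated by integer vectors of $\ell_1$-norm at most $H=(dB)^{d+1}$. Replacing $c$ by $\tilde c$ therefore preserves boundedness and the set of optimal solutions.

If $N<T$, we solve the explicit linear program in $\operatorname{poly}(d,r,\log B)$ operations. Assume now that $N\ge T$, so that $J=O(1+\log U/\log N)$.

To solve an instance of (4) that has an optimum, run Algorithm 1 and apply Proposition 1 to its output. Start again if either stage fails. When both succeed, the output is feasible, and it is optimal by Theorem 2(1). A trial draws at most $2J+Jq^2\le2Jq^2$ samples, so it succeeds with probability at least $1/2$. By Lemmas 1 and 3(4), Theorem 2 and Proposition 1, the expected total cost is
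$$O(Nq^2J\log q)+\sqrt N\,\Pi. \tag{8}$$

For (UC), first check by linear programming that each $\mathcal K^m$ is nonempty. Then minimize $\|\sum_mz^m-D-p\|_1$ subject to $z^m\in\mathcal K^m$ and $p\in\mathcal P$. With $T$ auxiliary variables, this is an instance of (4) that has an optimum. Its value is zero exactly when (UC) is feasible.

Since $\mathcal P$ is bounded, a feasible instance is unbounded exactly when some $z$ satisfies $F^mz^m\le0$ for all $m$, $\sum_mz^m=0$ and $\sum_mc^m\cdot z^m<0$. This test does not involve the fleet. In the remaining case, (UC) is itself an instance of (4) with an optimum.

In both uses of (4), we have $\Lambda=\operatorname{poly}(d,r,\log B)$. The last term of (8) is thus at most $N^{3/4}Y$ for some $Y=\operatorname{poly}(d,r,\log B)$. The inequality $N^{3/4}Y\le N+Y^4$ completes the proof. ∎

**Remark.** Apart from the $\sqrt N\,\Pi$ operations in (8), the two stages handle only numbers of $O(\log(NU))$ bits. The saving does not come from unit-cost arithmetic on long numbers.

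## V. THE QUADRATIC DEPENDENCE ON THE HORIZON

For an optimal aggregate profile $p$, define the *price cone*
$$\mathcal C=\{\lambda\in\mathbb R^T:\ \lambda\cdot p\le\lambda\cdot p'\text{ for all }p'\in\mathcal P\},$$
and set $\lambda_q=0$. The profile $p$ minimizes a linear form over $\mathcal P$ exactly when every $p^n$ minimizes it over $\mathcal P^n$. A point of a base polytope minimizes a linear form exactly when no feasible exchange improves it [15]. Hence
$$\mathcal C=\{\lambda:\ \lambda_i\ge\lambda_k\text{ whenever }\kappa^n_{ik}>0\text{ for some }n\}. \tag{9}$$
Given the output of Theorem 1, computing the exchange capacities and a transitive closure lists all inequalities $\lambda_i\ge\lambda_k$ valid on $\mathcal C$. This takes $O(NT^2+T^3)$ operations, which is within (1).

**Proposition 2.** *Suppose that this list can be computed in $O(NT^{2-\varepsilon}+T^C)$ operations for instances with one plant, $r=2T$ and all data in $\{-1,0,1\}$, where $0<\varepsilon\le1$ and $C\ge2$. Then two $N\times N$ Boolean matrices can be multiplied in $O(N^{3-\varepsilon/C})$ operations.*

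*Proof.* Let $X$ and $Y$ be Boolean matrices of sizes $\gamma\times N$ and $N\times\gamma$. Set $T=2\gamma$ and give vehicle $n$ the constraints
$$0\le p_i\le X_{in},\qquad -Y_{nk}\le p_{\gamma+k}\le0\quad(1\le i,k\le\gamma),\qquad 0\le s_t\le1,\qquad s_T=0 .$$
Fix production and demand to zero. The only feasible aggregate is $p=0$, and $p^n=0$ is a disaggregation of it. The positive exchange capacities of vehicle $n$ are exactly the $\kappa^n_{i,\gamma+k}$ with $X_{in}=Y_{nk}=1$. By (9), the inequality $\lambda_i\ge\lambda_{\gamma+k}$ is valid on $\mathcal C$ exactly when entry $(i,k)$ of the Boolean product $XY$ is $1$.

Take $\gamma=\lfloor N^{1/C}\rfloor$. A square product splits into $O(N^2/\gamma^2)$ products of this shape, each costing $O(N\gamma^{2-\varepsilon})$ operations. ∎

## VI. CONCLUDING REMARKS

The convex UC problem can be solved and disaggregated exactly with an amount of work per vehicle that is independent of the number of plants, their constraints and their conditioning. For polynomially bounded vehicle data, the fleet term is within a factor $O(T\log T)$ of the time needed to read the input.

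Proposition 2 concerns the whole price cone and gives no lower bound for finding a single optimum. We leave open whether that can be done with a fleet term nearly linear in $NT$. Other open questions are whether (1) can be achieved deterministically, and whether it extends to storage models whose losses destroy the generalized polymatroid structure.
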